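# An Efficiency Bound for Minimax Decisions with Partial Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much sampling error adds to minimax risk when payoffs are partially identified and the identified set is held fixed. Loss is convex in a vector of actions. The identified set is defined by finitely many inequalities in a reduced-form parameter that can be estimated efficiently with negligible bias. Under smoothness and nondegeneracy conditions at the least favorable points, minimax risk exceeds that of an oracle who knows the reduced form by $\mathcal E/n+o(1/n)$, where $\mathcal E$ is the value of a semidefinite program at the hardest such point. The parameter space need not be convex or symmetric, bounds may have the kinks of intersection bounds, and the sampling model may be nonparametric. For smooth, strongly convex losses with an interior oracle action, the nondegeneracy conditions hold generically, and all efficient rules then share one linear expansion at the least favorable point. With point identification and quadratic loss, $\mathcal E$ is the Hájek–Le Cam bound.

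## 1 Introduction

A policy maker has to set a tax, divide a population among treatments, or report a vector of estimates. She has a sample, but even its exact distribution would leave her unsure about the consequences of her choice. Some of her worst-case loss is therefore due to lack of identification, and the rest is due to sampling. How small can she make the second part, and which rule should she use?

With point identification, the answer is the efficiency bound of Hájek (1972) and Le Cam (1972). With partial identification, ambiguity swamps sampling error in the usual limit. Existing asymptotic theories respond by changing either the criterion or the model. In particular, Montiel Olea, Qiu, and Stoye (2026a, henceforth MQS) study binary treatment choice by localizing at a *least favorable* value of the reduced-form parameter and letting the identified set shrink with the sample size.

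We adopt their point of localization, but we keep the identified set fixed and allow for general convex losses. Let $V_n$ be the minimax risk with $n$ observations and $V_\infty$ the minimax risk of an oracle who knows the reduced form. Our main result, Theorem 2, is that

$$
n(V_n-V_\infty)\ \longrightarrow\ \sup_{\text{least favorable points}}\ \inf_{B\in\mathcal F}\ \tfrac12\operatorname{tr}(HB\Sigma B^\top).
$$

Here $\Sigma$ is the efficient variance of the reduced-form parameter, $H$ is the curvature of the loss, and $B$ is the slope with which the action responds to the data. The set $\mathcal F$ is described by linear inequalities and one matrix inequality. Roughly, it contains the slopes that do not induce Nature to leave the least favorable point. The result requires least favorable points to be *regular* (Definition 2) and the reduced form to have an efficient estimator with bias $o(1/n)$ (Assumption 2 and Definition 1).

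With point identification, the only feasible slope is that of the oracle's action. With partial identification, $\mathcal F$ can be much larger, and plugging an efficient estimator into the oracle's rule can waste much of the sample. Theorem 3 gives conditions under which all efficient rules are asymptotically linear with the same slope, even where the oracle's rule has a kink. Theorem 4 shows that the conditions on least favorable points hold for almost every perturbation of a smooth problem with strongly convex loss, provided the oracle's action is interior.

Two ideas drive the proofs. First, near a least favorable point the terms of order $n^{-1/2}$ in the risk act as constraints on bias, and the terms of order $n^{-1}$ form a quadratic objective. The resulting Gaussian game has a linear solution. Second, every slope in $\mathcal F$ can be approximated by that of a smooth rule whose population loss stays below $V_\infty$ on a *fixed* neighborhood. This turns the local solution into a guarantee over the whole parameter space.

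**Related Literature.** Stoye (2012), Yata (2021), Kitagawa, Lee, and Qiu (2023), and Montiel Olea, Qiu, and Stoye (2026b) obtain exact minimax rules for binary treatment choice, mostly in Gaussian models with convex and centrosymmetric parameter spaces. MQS derive Gaussian problems of this kind as limits, using a device of Armstrong and Kolesár (2021). They solve the limit problem when the bounds are differentiable or the parameter space is convex and centrosymmetric. They leave open asymmetric kinks, semiparametric models, and a general treatment of least favorable points on the boundary. Our limit game differs from theirs, and it accommodates intersection-type kinks and the other two features.

Christensen, Moon, and Schorfheide (2022) and Xu (2025) profile the partially identified parameter out of the loss. Song (2014) and Kido (2023) profile it out of the risk and study local optimality, for an interval-identified scalar and a binary treatment respectively. Qiu and Stoye (2026) compare these approaches. We instead expand the value of Wald's original problem. Andrews, Li, and Shang (2026) prove a local minimax theorem for misspecification-averse preferences. Duchi and Ruan (2021) and Yang and Yuan (2026) give efficiency bounds for point-identified stochastic optimization.

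Several of our tools are classical. Second-order minimaxity was studied by Levit (1980). Matching linear rules with Gaussian priors is the method of Pinsker (1980). Our rank condition is due to Janin (1984). The upper bound uses augmented Lagrangians and the splitting argument of Gromoll and Meyer (1969). Theorem 4 follows the genericity tradition of Spingarn and Rockafellar (1979).

**Outline.** Section 2 works through an example. Section 3 introduces the framework and the limit game. Section 4 states the results, Section 5 applies them, and Section 6 concludes. Proofs are in the Appendix.

## 2 Illustrative Example

A decision maker (DM) observes $n$ independent outcomes in $\{-1,1\}$ with mean $\gamma\in[-1/2,1/2]$. The mean in a target population is $u$. The chi-square divergence of the target from the sampled population is at most $k^2$, where $0<k\le 1/2$. That is,

$$(u-\gamma)^2\le k^2(1-\gamma^2).$$

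The DM reports both means and incurs the loss $(a_1-\gamma)^2+(a_2-u)^2$. An oracle who knows $\gamma$ reports $(\gamma,\gamma)$ and has worst-case loss $k^2(1-\gamma^2)$. Thus $\gamma=0$ is least favorable and $V_\infty=k^2$.

### 2.1 The Challenge

The plug-in rule $(\bar Y,\bar Y)$ has maximum risk $k^2+2/n$. If the DM first discards half of her data, the maximum risk is $k^2+4/n$. The two rules agree in the limit, and they still agree when excess risk is multiplied by $\sqrt n$. To rank them we must work at order $1/n$.

### 2.2 Localizing at Second Order

Put $\gamma=h/\sqrt n$, write the report as $X/\sqrt n$, and let $u=\gamma\pm k\sqrt{1-\gamma^2}$. Then

$$
n(\text{risk}-k^2)=\mp2k\sqrt{n-h^2}\;\mathbb E[X_2-h]+\mathbb E\big[(X_1-h)^2+(X_2-h)^2\big]-k^2h^2 .
$$

The first term forces $X_2$ to be asymptotically unbiased. The last term is the price Nature pays for leaving the least favorable point. The DM can accept any bias in $X_1$ that this price covers.

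This suggests the rule $((1-k)\bar Y,\bar Y)$, whose maximum risk is exactly $k^2+[1+(1-k)^2]/n$. Theorem 2 shows that no rule does better at order $1/n$. The efficient report thus shrinks the estimate of the *identified* mean and leaves that of the *partially identified* mean unshrunk.

## 3 The Limiting Decision Problem

### 3.1 Setup

The DM observes a random sample $Y^n$ from $P\in\mathcal P$. The reduced-form parameter is $\gamma(P)\in\mathbb R^d$. Payoffs also depend on $u\in\mathbb R^{d_u}$, and the state $\theta=(\gamma,u)$ belongs to

$$\Theta=\{\theta: c_j(\theta)\le0,\ j=1,\dots,J\}.$$

The identified set is $\mathcal I(\gamma)=\{u:(\gamma,u)\in\Theta\}$, and $\Gamma=\{\gamma:\mathcal I(\gamma)\ne\emptyset\}$. Action $a\in\mathcal A\subset\mathbb R^q$ has loss $L(a,\theta)$, which may be a regret. The oracle's values are

$$
v(\gamma)=\min_{a\in\mathcal A}\max_{u\in\mathcal I(\gamma)}L(a,\gamma,u),\qquad V_\infty=\max_{\gamma\in\Gamma}v(\gamma).
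$$

Following MQS, we call a maximizer of $v$ a *least favorable point*.

**Assumption 1.** $\Theta$ is compact, and $\mathcal A$ is compact and convex. The functions $L$ and $c_j$ are continuous, and $L$ is convex in $a$. The set $\gamma(\mathcal P)$ is contained in $\Gamma$ and includes a least favorable point.

The risk of a rule $\delta_n$ is $R(\delta_n,P,u)=\mathbb E_PL(\delta_n(Y^n),\gamma(P),u)$, and

$$V_n=\inf_{\delta_n}\ \sup_{P\in\mathcal P,\ u\in\mathcal I(\gamma(P))}R(\delta_n,P,u).$$

By Jensen's inequality, randomizing over $\mathcal A$ does not help, and $V_n\ge V_\infty$. The upper bound uses the following condition.

**Assumption 2.** There are estimators $\hat\gamma_n,\hat\Sigma_n$ and bounded matrices $\Sigma(P)$ such that, with $Z_n=\sqrt n(\hat\gamma_n-\gamma(P))$ and uniformly in $P$,

$$\sqrt n\,\mathbb E_PZ_n\to0,\qquad \mathbb E_PZ_nZ_n^\top\to\Sigma(P),\qquad \hat\Sigma_n\to\Sigma(P)\text{ in probability}.$$

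Moreover, $|Z_n|^2$ is uniformly integrable over $n$ and $P$.

The lower bound uses a hardest parametric submodel.

**Definition 1.** A pair $(\gamma_0,\Sigma)$ with $\Sigma$ positive definite is *supported* if there are laws $P_t\ll P_0$, for $t$ near $0\in\mathbb R^d$, such that

$$dP_t/dP_0=1+t^\top s+o(|t|)\ \text{ in }L^2(P_0),\qquad \mathbb E_{P_0}ss^\top=\Sigma^{-1},$$

and such that $P_t\in\mathcal P$ and $\gamma(P_t)=\gamma_0+t$ whenever $\gamma_0+t\in\Gamma$.

For example, let $\gamma(P)=\mathbb E_P\,m(Y)$, where $m(Y)$ has uniformly bounded third absolute moments. The sample mean and variance satisfy Assumption 2. If $m$ is bounded and $\mathcal P$ is restricted only by $\gamma(P)\in\Gamma$, each pair $(\gamma(P_0),\Sigma(P_0))$ with nonsingular variance is supported by $dP_t/dP_0=1+t^\top\Sigma^{-1}(m-\gamma_0)$. A regular exponential family indexed by its mean $\gamma\in\Gamma$ also satisfies both conditions, if $\Gamma$ is interior to the space of means.

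### 3.2 Regular Least Favorable Points

Fix a least favorable point $\gamma_0$ and an oracle action $a_0$. Suppose that $L(a_0,\gamma_0,\cdot)$ has exactly $r<\infty$ maximizers $u_1^0,\dots,u_r^0$ on $\mathcal I(\gamma_0)$. Write

$$\theta_i=(\gamma_0,u_i^0),\qquad g_i=\nabla_aL(a_0,\theta_i),\qquad \ell_i=\nabla_\theta L(a_0,\theta_i).$$

Let $c^i$ be the vector of constraints that bind at $\theta_i$. Nature's $r$ states share one reduced form, so we stack them as $z=(\gamma,u_1,\dots,u_r)$, with base point $z_0$. The stacked constraints are $\mathbf c(z)=(c^i(\gamma,u_i))_{i\le r}$.

**Definition 2.** The point $\gamma_0$ is *regular* if there are finitely many maximizers as above, $a_0\in\operatorname{int}\mathcal A$, the functions $L$ and $c^i$ are smooth ($C^\infty$) near $(a_0,\theta_i)$ for each $i$, and the following hold.

- **(R1)** The $g_i$ are affinely independent, and $\sum_i\lambda_ig_i=0$ for strictly positive weights that sum to one. The matrix $H=\sum_i\lambda_i\nabla^2_{aa}L(a_0,\theta_i)$ is positive definite, or else $H=0$ and $r=q+1$.
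- **(R2)** Every subfamily of the components of $\mathbf c$ has a Jacobian of constant rank near $z_0$.
- **(R3)** There are strictly positive vectors $\eta_i$ such that $\nabla_z\mathcal L(a_0,z_0)=0$, where
$$\mathcal L(a,z)=\sum_i\lambda_i\big[L(a,\gamma,u_i)-\eta_i^\top c^i(\gamma,u_i)\big].$$
- **(R4)** For each $i$, $\nabla^2_{uu}(L-\eta_i^\top c^i)(a_0,\theta_i)$ is negative definite on the null space of $D_uc^i(\theta_i)$.

Condition (R2) holds if the binding constraints are affine or their stacked gradients are independent. Condition (R3) is strict complementarity. Condition (R4) is vacuous when the binding constraints determine $u_i^0$, as they do at the endpoints of an interval.

No condition is placed on the curvature of $v$, so least favorable points may form a continuum. Constraints that involve only $\gamma$ are allowed, so $\gamma_0$ may lie on the boundary of $\Gamma$.

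### 3.3 The Limit Game

Nature's feasible local moves from $\theta_i$ form the cone

$$T_i=\{(h,w):Dc^i(\theta_i)(h,w)\le0\}.$$

Her joint moves that keep all binding constraints binding form the subspace

$$T=\{\zeta=(h,w_1,\dots,w_r):D\mathbf c(z_0)\zeta=0\}.$$

Throughout, $h$ denotes the first block of $\zeta$. Let $Q(x,\zeta)$ be the quadratic form of the Hessian of $\mathcal L$ at $(a_0,z_0)$. Its $xx$ block is $H$.

In the limit game, the DM observes $\Delta\sim\mathcal N(h,\Sigma)$. She chooses a possibly randomized rule $X\in\mathbb R^q$ with $\mathbb E_0|X|^2<\infty$ to solve

$$
\inf_X\ \sup_{\zeta\in T}\ \tfrac12\mathbb E_hQ(X,\zeta) \tag{1}
$$

subject to

$$
g_i^\top\mathbb E_hX+\ell_i^\top(h,w)\le0\qquad\text{for all }i\text{ and all }(h,w)\in T_i. \tag{2}
$$

## 4 Solving the Limit Problem

### 4.1 A Semidefinite Program

Let $\mathcal B$ be the set of $q\times d$ matrices $B$ for which $X=B\Delta$ satisfies (2). Let $Q_B$ be the symmetric operator on $T$ with $\zeta^\top Q_B\zeta=Q(Bh,\zeta)$. Define

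$$
\mathcal F=\{B\in\mathcal B:Q_B\preceq0\},\qquad
\mathcal E(\gamma_0,\Sigma)=\inf_{B\in\mathcal F}\tfrac12\operatorname{tr}(HB\Sigma B^\top). \tag{3}
$$

The set $\mathcal B$ is a polyhedron. Since $H\succeq0$, a Schur complement turns $Q_B\preceq0$ into a linear matrix inequality. For a covariance matrix $\Omega$ on $T$, let

$$
\mathcal D(\Omega)=\inf_{B\in\mathcal B}\tfrac12\big[\operatorname{tr}(HB\Sigma B^\top)+\operatorname{tr}(\Omega Q_B)\big].
$$

**Theorem 1.** *Suppose Assumption 1 holds and $\gamma_0$ is a regular least favorable point. Then $\mathcal F$ is nonempty. If $H$ and $\Sigma$ are positive definite, then (3) has a unique solution $B^*$, the rule $B^*\Delta$ solves the limit game, and the value of that game is $\mathcal E(\gamma_0,\Sigma)=\sup_{\Omega\succeq0}\mathcal D(\Omega)$.*

The dual variable $\Omega$ is the variance of a Gaussian prior on $T$. Nature draws a local reduced form from this prior and then mixes over $r$ observationally equivalent states with weights $\lambda_i$.

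In Section 2, all conditions hold with $r=2$, $\lambda_i=1/2$ and $\eta_i=1$. There, $\mathcal B=\{B:B_2=1\}$, and the matrix inequality is $(1-B_1)^2\le k^2$. Hence $\mathcal E=1+(1-k)^2$.

### 4.2 The Efficiency Bound

For a supported pair, fix any $\varepsilon_n\to0$ with $\sqrt n\,\varepsilon_n\to\infty$. Define the local excess risk

$$
e_n(\delta_n)=n\Big[\sup_{|t|\le\varepsilon_n,\ u\in\mathcal I(\gamma_0+t)}R(\delta_n,P_t,u)-V_\infty\Big].
$$

Let $\mathcal K$ be the closure of $\{(\gamma(P),\Sigma(P)):P\in\mathcal P\}$. Let $\mathcal K^*$ consist of the pairs in $\mathcal K$ whose first component is least favorable.

**Theorem 2.** *Suppose Assumption 1 holds.*

*(i) If $\gamma_0$ is a regular least favorable point and $(\gamma_0,\Sigma)$ is supported, then every sequence of rules satisfies $\liminf_ne_n(\delta_n)\ge\mathcal E(\gamma_0,\Sigma)$.*

*(ii) If Assumption 2 holds and all least favorable points that occur in $\mathcal K^*$ are regular, then*
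$$\limsup_n\ n(V_n-V_\infty)\le\overline{\mathcal E}:=\sup_{(\gamma_0,\Sigma)\in\mathcal K^*}\mathcal E(\gamma_0,\Sigma).$$

*(iii) Suppose the conditions of (ii) hold and the supremum is unchanged when restricted to supported pairs, as it is when all pairs in $\mathcal K^*$ are supported. Then*
$$V_n=V_\infty+\overline{\mathcal E}/n+o(1/n).$$

Near a least favorable point, the rule that we construct has the form $\alpha(\hat\gamma)+\beta/n$. The function $\alpha$ is smooth, and its slope nearly solves (3). The shift $\beta$ equalizes risk across Nature's $r$ states. A small pilot sample selects among finitely many such rules, so the DM need not commit to one least favorable point in advance.

To recover the classical bound, remove $u$ and let $L=|a-\phi(\gamma)|^2$ for a smooth $\phi$ with values in $\operatorname{int}\mathcal A$. Every point at which no constraint binds is least favorable and regular, with $r=1$ and $Q=2|x-D\phi\,h|^2$. The matrix inequality forces $B=D\phi$, so $\mathcal E=\operatorname{tr}(D\phi\,\Sigma\,D\phi^\top)$.

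### 4.3 Uniqueness and Genericity

Let $\Delta_n=n^{-1/2}\Sigma\sum_{j\le n}s(Y_j)$, with $s$ as in Definition 1.

**Theorem 3.** *Suppose the conditions of Theorem 2(i) hold and $H$ is positive definite. Suppose also that either $r=q+1$ or, for some $\kappa>0$,*
$$v(\gamma)\le V_\infty-\kappa|\gamma-\gamma_0|^2\quad\text{for all }\gamma\in\Gamma\text{ near }\gamma_0. \tag{4}$$
*Then every sequence of rules with $\limsup_ne_n(\delta_n)\le\mathcal E(\gamma_0,\Sigma)$ satisfies*
$$\sqrt n(\delta_n-a_0)=B^*\Delta_n+o_{P_0}(1).$$

The oracle's action may be nondifferentiable at $\gamma_0$, in which case it has no regular estimator (Hirano and Porter, 2012). This is compatible with Theorem 3, because an efficient rule need not estimate the oracle's action.

We next show that our conditions are typical. Suppose that $L$ and all $c_j$ are smooth, $\nabla^2_{aa}L$ is positive definite, and $\Theta$ lies in an open ball $O$. Consider the perturbed functions

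$$
c_j^\omega=c_j+\pi_j(\theta),\qquad L^\omega=L+\pi_0(\theta)+\sum_{l=1}^qa_l\,\tilde\pi_l(\theta).
$$

Here $\omega$ collects the coefficients of the polynomials $\pi_j,\tilde\pi_l$, which have degree at most $3q+5$. Let $\Theta^\omega=\{\theta\in\overline O:c_j^\omega(\theta)\le0\text{ for all }j\}$. We take $\omega$ small enough that $\Theta^\omega\subset O$.

**Theorem 4.** *For Lebesgue-almost every such $\omega$ with $\Theta^\omega\neq\emptyset$, the perturbed problem has a unique least favorable point. This point satisfies (4), and it is regular if its oracle action lies in $\operatorname{int}\mathcal A$.*

## 5 Applications

### 5.1 Evidence Aggregation

Let $u$ be a scalar with identified set $[\underline I(\gamma),\overline I(\gamma)]$. Suppose that $\overline I$ is a minimum, and $\underline I$ a maximum, of finitely many smooth functions. Let $L=(a-u)^2$ and let $\mathcal A$ be a large interval. Up to scale, $L$ is the welfare loss from a corrective tax $a$ when marginal damage is $u$ and demand is linear.

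A least favorable point maximizes the width of the interval. Consider one with positive width at which no constraint on $\gamma$ alone binds. Let $\partial\overline I$ and $\partial\underline I$ be the convex hulls of the gradients of the functions that attain each bound.

Then $r=2$, $H=2$, and (R1) and (R4) hold. Condition (R3) says that the relative interiors of the two hulls intersect. Assume this and (R2). For $X=B\Delta$, constraint (2) becomes

$$\min_{p\in\partial\overline I}p^\top h\le Bh\le\max_{p\in\partial\underline I}p^\top h\quad\text{for all }h.$$

When $r=q+1$, we have $\mathcal F=\mathcal B$ (see the proof of Theorem 3). Therefore

$$
\mathcal E(\gamma_0,\Sigma)=\min\{p^\top\Sigma p:\ p\in\partial\overline I\cap\partial\underline I\}. \tag{5}
$$

At a center of symmetry the two hulls coincide, and (5) is the quadratic program that MQS use to select an index of the data. Here it arises without symmetry or convexity, and its value is an efficiency bound.

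For instance, suppose that $d$ studies each imply $|u-\gamma_j|\le k$, as in Ishihara and Kitagawa (2021). Least favorable points have $\gamma_1=\dots=\gamma_d$, and (5) is the smallest variance of a convex combination of the estimates. The plug-in rule is the midrange of the estimates. For $d\ge3$ it is not asymptotically linear, so by Theorem 3 it is locally inefficient for every positive definite $\Sigma$.

### 5.2 Missing Data with an Unknown Rate

An outcome $Y\in[0,1]$ is observed only if $S=1$. The law of $(S,SY)$ is unrestricted, except that $P(S=0)\le k$ for a known $k\in(0,1)$. The DM estimates $u=\mathbb EY$ under squared loss. With $\gamma=\mathbb E(SY,\ SY+1-S)$, the constraints are

$$\gamma_1\le u\le\gamma_2,\qquad \gamma_2-\gamma_1\le k.$$

We make $\Theta$ compact with a large box that does not bind on $\gamma(\mathcal P)$, and we take $\mathcal A$ large.

Least favorable points lie on the boundary $\gamma_2-\gamma_1=k$, and $V_\infty=k^2/4$. They are regular: the constraints are affine, and each state has multiplier $k$ on its endpoint constraint and $k/2$ on the width constraint. Constraint (2) requires $h_2\le Bh\le h_1$ whenever $h_2\le h_1$. Thus $B=(1-b,b)$ with $b\in[0,1]$, and

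$$\mathcal E=\min_{b\in[0,1]}\operatorname{Var}\big(SY+b(1-S)\big)=(1-k)\operatorname{Var}(Y\mid S=1).$$

This is largest when observed outcomes are fair coin flips, and the corresponding pair is supported. Theorem 2 gives

$$V_n=\frac{k^2}{4}+\frac{1-k}{4n}+o(1/n).$$

The midpoint of the estimated bounds attains this expansion. A midpoint predictor of the kind studied by Dominitz and Manski (2017) is therefore minimax to second order among all rules.

### 5.3 Binary Treatment Choice

Keep the bounds of Section 5.1, but let $\mathcal A=[0,1]$ and $L=u(\mathbf 1\{u\ge0\}-a)$. Consider an interior least favorable point with $\underline I<0<\overline I$. Then $r=2$ and $H=0$, so (R1) and (R4) hold.

Condition (R3) says that the relative interiors of $(\underline I/\overline I)^2\,\partial\overline I$ and $\partial\underline I$ intersect. If one function attains each bound, this is the first-order condition found by MQS, and (R2) is automatic.

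Under the conditions of Theorem 2(ii), we obtain $V_n=V_\infty+o(1/n)$. Because this loss is affine in the action, the variance of a rule is free. This helps explain why, for this loss, MQS need a shrinking identified set to obtain a trade-off.

## 6 Conclusion

For regular problems with convex loss, partial identification admits an efficiency bound for the original minimax criterion. The bound is computed from two derivatives of the loss and the constraints at least favorable points.

Our results have limits. They do not cover nonconvex losses, oracle actions on the boundary of $\mathcal A$, a singular but nonzero $H$, or kinks created by unions of identified sets. We do not claim that the expansion is uniform as the identified set shrinks, so it complements the approximation of MQS. Finally, the minimax criterion says little about how a rule should behave far from least favorable points.

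## Appendix A: Proofs of Main Results

### A.1 Preliminary Results

Lemmas 1 and 4 maintain Assumption 1 and concern a regular least favorable point.

**Lemma 1.**

*(i) Near $z_0$, the set $\mathcal Z=\{\mathbf c=0\}$ is a smooth manifold with tangent space $T$ at $z_0$. It is the zero set of any subfamily whose gradients form a basis for the rows of $C:=D\mathbf c(z_0)$. On it, $u_i\in\mathcal I(\gamma)$ for all $i$.*

*(ii) For every $\tau\in T_i$, there are $\theta^{(n)}\in\Theta$ with $\sqrt n(\theta^{(n)}-\theta_i)\to\tau$.*

*(iii) The restriction of $Q$ to $\mathbb R^q\times T$ is the same for all multipliers with $\nabla_z\mathcal L(a_0,z_0)=0$. In particular, (R4) holds for all of them.*

*(iv) For every neighborhood $U$ of $\{\theta_1,\dots,\theta_r\}$, there is $\varepsilon_0>0$ such that $L(a,\theta)\le V_\infty-\varepsilon_0$ whenever $\theta\in\Theta\setminus U$, $|a-a_0|\le\varepsilon_0$ and $|\gamma-\gamma_0|\le\varepsilon_0$.*

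*Proof.* (i) Apply the constant rank theorem. The zero set of the subfamily is a manifold of the same dimension that contains $\mathcal Z$, so the two agree locally. Slack constraints stay slack.

(ii) Consider the components of $c^i$ whose derivative in direction $\tau$ vanishes. By (R2), their zero set is a manifold to which $\tau$ is tangent. Along a curve in this manifold with velocity $\tau$, the other components become negative.

(iii) The restriction is the Hessian of $\sum_i\lambda_iL(a,\gamma,u_i)$ on $\mathbb R^q\times\mathcal Z$ at a critical point. Condition (R4) says that $Q(0,\zeta)<0$ for nonzero $\zeta\in T$ with $h=0$.

(iv) Otherwise, compactness would produce another maximizer of $L(a_0,\gamma_0,\cdot)$. ∎

**Lemma 2.** *Let $W(b,h)$ be a quadratic form that is convex in $b$ and satisfies $\inf_bW(b,h)\le0$ for all $h$. Then there is a matrix $K$ with $W(Kh,h)\le0$ for all $h$, where the inequality is strict whenever $\inf_bW(b,h)<0$.*

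*Proof.* Write $W=b^\top A_1b+2b^\top A_2h+h^\top A_3h$. Let $\Pi$ be the orthogonal projection onto $\ker A_1$, let $M=\ker\Pi A_2$, and let $A=A_3-A_2^\top A_1^+A_2$. The infimum over $b$ is $h^\top Ah$ on $M$ and $-\infty$ elsewhere.

For $K=-A_1^+A_2+\Pi Z$,

$$W(Kh,h)=h^\top Ah+2(Zh)^\top\Pi A_2h.$$

As $Z$ varies, the last term ranges over all quadratic forms that vanish on $M$. We can therefore arrange that $W(Kh,h)=h_M^\top Ah_M-|h-h_M|^2$, where $h_M$ is the projection of $h$ onto $M$. ∎

**Lemma 3.** *Let $\Psi(b,t)$ be smooth near $0$, with $\Psi(0)=0$, $\nabla\Psi(0)=0$, and Hessian form $W$. Let $N$ be the null space of the Hessian matrix. Suppose that:*

*(a) $W$ is convex in $b$;*

*(b) $N$ contains no nonzero vector $(b,0)$;*

*(c) $\Psi\le0$ at all points near $0$ where $\nabla_b\Psi=0$.*

*Then some matrix $K$ satisfies $W(Kh,h)\le0$ for all $h$. For each such $K$, there are smooth functions $b(\cdot)$ with $b(0)=0$, with $Db(0)$ arbitrarily close to $K$, and with $\Psi(b(t),t)\le0$ for $t$ near $0$.*

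*Proof.* **Step 1.** By (b), $\nabla_b\Psi$ is a submersion at $0$. Its zero set is thus a manifold with tangent space $\{\nabla_bW=0\}$, and (c) implies that $W\le0$ on this space. For each $h$, $\inf_bW(b,h)$ is either $-\infty$ or attained on this space. Lemma 2 therefore supplies a matrix $K^0$, which proves the first claim.

**Step 2.** Given $K$ and $\varepsilon\in(0,1)$, let $K^\varepsilon=(1-\varepsilon)K+\varepsilon K^0$ and $S=\{(K^\varepsilon h,h):h\in\mathbb R^d\}$. By (a), $W\le0$ on $S$. We show that the zero set of $W$ in $S$ equals $N$.

Suppose $W$ vanishes at $\xi=(K^\varepsilon h,h)$. Then $W(K^0h,h)=0$, so $\inf_bW(b,h)=0$ and $K^\varepsilon h$ attains this infimum. Hence $\xi$ is $W$-orthogonal to all vectors $(b,0)$. It is also $W$-orthogonal to $S$, because it maximizes $W$ on $S$. Thus $\xi\in N$.

Conversely, let $(b,h)\in N$. Then $W(K^\varepsilon h,h)=W(K^\varepsilon h-b,0)\ge0$. This value must be zero, so $(K^\varepsilon h,h)\in N$. By (b), $b=K^\varepsilon h$.

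**Step 3.** Write $S=N\oplus S'$ and $N'=\{(b,0)\}\oplus S'$. Then $W$ is negative definite on $S'$. It is nonsingular on $N'$, which is a complement of $N$.

By the implicit function theorem, there is a smooth local map $\sigma:N\to N'$, with $\sigma(0)=0$ and $D\sigma(0)=0$, such that the derivatives of $\Psi$ along $N'$ vanish at $\nu+\sigma(\nu)$. For small $\nu\in N$ and $\xi\in S'$, concavity along $S'$ and (c) give

$$\Psi(\nu+\sigma(\nu)+\xi)\le\Psi(\nu+\sigma(\nu))\le0.$$

The points $\nu+\sigma(\nu)+\xi$ form a manifold tangent to $S$. Locally, it is the graph of a function $b(\cdot)$ with $Db(0)=K^\varepsilon$. ∎

**Lemma 4.** *The set $\mathcal F$ is nonempty. For every $B\in\mathcal F$, there are smooth functions $\alpha$ with $\alpha(\gamma_0)=a_0$, with $D\alpha(\gamma_0)$ arbitrarily close to $B$, and with*

$$L(\alpha(\gamma),\gamma,u)\le V_\infty\quad\text{for all }\gamma\text{ near }\gamma_0\text{ and all }u\in\mathcal I(\gamma). \tag{6}$$

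*Proof.* By Farkas' lemma, $B\in\mathcal B$ if and only if there are $\eta_i\ge0$ with

$$\ell_i+(B^\top g_i,0)=Dc^i(\theta_i)^\top\eta_i\quad\text{for all }i. \tag{7}$$

Any such $\eta$ satisfies $\nabla_z\mathcal L(a_0,z_0)=0$, because $\sum_i\lambda_ig_i=0$. In Steps 1–4, we fix an arbitrary strictly positive $\eta$ with $\nabla_z\mathcal L(a_0,z_0)=0$. Put $p_i=\nabla_\gamma(L-\eta_i^\top c^i)(a_0,\theta_i)$. Then $\sum_i\lambda_ip_i=0$, and (7) reduces to $B^\top g_i=-p_i$.

**Step 1: Smooth majorants.** Choose a basis among the rows of $C$. Let $y=(y_1,\dots,y_r)$ range over vectors that vanish outside these rows. Define

$$
\psi_i(a,\gamma,y)=\max_u\Big\{L(a,\gamma,u)-\eta_i^\top c^i-\lambda_i^{-1}\big(y_i^\top c^i+\tfrac\rho2|c^i|^2\big)\Big\},
$$

where $c^i=c^i(\gamma,u)$ and $u$ ranges over a small closed ball around $u_i^0$.

By (R4), the maximand is strongly concave in $u$ near the base point when $\rho$ is large (Debreu, 1952). At $(a_0,\gamma_0,0)$ its maximizer is $u_i^0$. The maximizer and $\psi_i$ are therefore smooth nearby.

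Since $\eta_i>0$, the terms added to $L$ have a nonnegative sum when $c^i\le0$ and both $c^i$ and $y$ are small. Hence

$$L(a,\theta)\le\psi_i(a,\gamma,y)\quad\text{for }\theta\in\Theta\text{ near }\theta_i\text{ and }(a,y)\text{ near }(a_0,0). \tag{8}$$

**Step 2: Equalizing the majorants.** Let $G$ be the span of the $g_i$. By (R1), the vectors $g_i-g_1$, $i\ge2$, form a basis of $G$. Write $a=a_0+x+x'$ with $x\in G^\perp$ and $x'\in G$. Put $b=(x,y)$ and $t=\gamma-\gamma_0$.

The implicit function theorem gives a smooth $x'(b,t)$, with $x'(0)=0$, at which $\psi_1=\dots=\psi_r$. Call the common value $V_\infty+\Psi(b,t)$.

Let $\tilde\lambda(b,t)$ be the unique weights that sum to one and satisfy $\sum_i\tilde\lambda_i\nabla_{x'}\psi_i=0$. They are close to $\lambda$, hence positive, and

$$\nabla\Psi=\sum_i\tilde\lambda_i\nabla_{(b,t)}\psi_i, \tag{9}$$

where the derivatives on the right hold $x'$ fixed.

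At the origin, $\nabla_b\psi_i=0$ and $\nabla_t\psi_i=p_i$. Therefore $\nabla\Psi(0)=0$ and $D_bx'(0)=0$. Moreover, $B':=D_tx'(0)$ satisfies $B'^\top g_i=-p_i$.

The function $\sum_i\lambda_i\psi_i$ is obtained by maximizing $\mathcal L-y^\top\mathbf c-\frac\rho2|\mathbf c|^2$ over $u_1,\dots,u_r$, and it is stationary at the base point. It follows that the Hessian form of $\Psi$ is

$$
W(x,y,h)=\max_w\big\{Q(x+B'h,\zeta)-2y^\top C\zeta-\rho|C\zeta|^2\big\},\qquad \zeta=(h,w). \tag{10}
$$

**Step 3: The conditions of Lemma 3.** Condition (a) follows from (10) and $H\succeq0$.

For (b), let $(x,y,0)\in N$. Then $W(x,y,0)=0$, and taking $w=0$ in (10) gives $x^\top Hx\le0$. By (R1), either $H$ is positive definite or $G^\perp=\{0\}$, so $x=0$. Thus $w=0$ is the maximizer in (10). Its first-order condition, together with $\nabla_hW=0$ and the envelope theorem, gives $C^\top y=0$. The chosen rows are independent, so $y=0$.

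For (c), suppose that $\nabla_b\Psi=0$, and let $u_i$ be the maximizers from Step 1. By (9), the constraints in the chosen rows vanish. Lemma 1(i) then gives $\mathbf c=0$ and $u_i\in\mathcal I(\gamma)$, so $\psi_i=L(a,\gamma,u_i)$. Equation (9) and the definition of $\tilde\lambda$ also give $\sum_i\tilde\lambda_i\nabla_aL(a,\gamma,u_i)=0$. By convexity,

$$V_\infty+\Psi=\min_{a'\in\mathcal A}\sum_i\tilde\lambda_iL(a',\gamma,u_i)\le v(\gamma)\le V_\infty .$$

**Step 4: Matching slopes.** Lagrange duality for a strictly concave quadratic with linear constraints gives

$$\inf_yW(x,y,h)=\sup\{Q(x+B'h,\zeta):\zeta=(h,w)\in T\}, \tag{11}$$

where an empty supremum is $-\infty$. Lemma 3 supplies $K=(K_x,K_y)$ with $W(Kh,h)\le0$ for all $h$. By (11), the matrix $B'+K_x$ lies in $\mathcal F$. It also satisfies (7) for our $\eta$.

Conversely, let $B\in\mathcal F$ satisfy (7) for our $\eta$. Then $K_x=B-B'$ maps into $G^\perp$. By (11), Lemma 2 applies to the form $(y,h)\mapsto W(K_xh,y,h)$. It supplies $K_y$ with $W(K_xh,K_yh,h)\le0$.

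Take $b(t)=(x(t),y(t))$ from Lemma 3 and set

$$\alpha(\gamma_0+t)=a_0+x(t)+x'(b(t),t).$$

Its slope is arbitrarily close to $K_x+B'=B$. Inequality (6) follows from (8) for states near some $\theta_i$, and from Lemma 1(iv) for all other states.

**Step 5: General $B$.** By (R3) and Step 4, some $B^0\in\mathcal F$ satisfies (7) with a strictly positive multiplier. The set $\mathcal F$ is convex and, by Lemma 1(iii), does not depend on the multiplier. For any $B\in\mathcal F$, the matrix $(1-\varepsilon)B+\varepsilon B^0$ thus lies in $\mathcal F$ and satisfies (7) with a strictly positive multiplier. Apply Steps 1–4 with that multiplier. ∎

The proof uses $v(\gamma)\le v(\gamma_0)$ only for $\gamma$ near $\gamma_0$. We rely on this in the proof of Theorem 3.

### A.2 Proof of Theorem 1

Lemma 4 shows that $\mathcal F$ is nonempty. It is closed and convex. With $H$ and $\Sigma$ positive definite, the objective in (3) is strictly convex and coercive, so $B^*$ exists and is unique. Since

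$$\mathbb E_hQ(B\Delta,\zeta)=\operatorname{tr}(HB\Sigma B^\top)+\zeta^\top Q_B\zeta,$$

the rule $B^*\Delta$ achieves $\mathcal E$ in (1). Now let $X$ be any rule that satisfies (2) and achieves a finite value $e$. We show that $e\ge\mathcal E$.

**Step 1.** Let $F(h)=\mathbb E_hX$. As $\mathbb E_0|X|^2<\infty$, the function $F$ is smooth, and

$$DF(h)=\mathbb E_h[X(\Delta-h)^\top]\Sigma^{-1}.$$

Fix $\zeta\in T$ and evaluate (2) at $(h,w_i)$ for each $i$. By (R1) and (R3), the $\lambda$-weighted sum of the left sides is zero. All $r$ inequalities therefore bind.

For $\tau=(h',w')\in T_i$ and $\varepsilon>0$, we have $(h,w_i)+\varepsilon\tau\in T_i$. Differentiating (2) at $\varepsilon=0$ gives $g_i^\top DF(h)h'+\ell_i^\top\tau\le0$. Thus $DF(h)\in\mathcal B$ for every $\zeta\in T$.

**Step 2.** Draw $\zeta\sim\mathcal N(0,\Omega)$ on $T$, and then draw $(\Delta,X)$ under $h$. Since $H$ is positive definite and $e$ is finite, $\mathbb E_h|X|^2$ is at most a constant times $1+|\zeta|^2$. Hence $F$ and $DF$ grow at most linearly in $\zeta$, and all expectations below exist.

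Let $\bar B=\mathbb E\,DF(h)$, which lies in $\mathcal B$, and let $\tilde X=X-\bar B\Delta$. The formula for $DF$ gives $\mathbb E[\tilde X(\Delta-h)^\top]=0$. Gaussian integration by parts gives $\mathbb E[F(h)\zeta^\top]=\bar B\,\mathbb E[h\zeta^\top]$, so $\mathbb E[\tilde X\zeta^\top]=0$.

Thus $\tilde X$ is orthogonal to both $\Delta$ and $\zeta$. Expanding $Q$ yields

$$
e\ \ge\ \tfrac12\mathbb EQ(X,\zeta)=\tfrac12\big[\operatorname{tr}(H\bar B\Sigma\bar B^\top)+\operatorname{tr}(\Omega Q_{\bar B})\big]+\tfrac12\mathbb E\tilde X^\top H\tilde X\ \ge\ \mathcal D(\Omega). \tag{12}
$$

**Step 3.** The objective defining $\mathcal D$ is convex in $B$ and linear in $\Omega$. By Sion's minimax theorem,

$$
\sup_{\Omega\succeq0,\ \operatorname{tr}\Omega\le M}\mathcal D(\Omega)=\min_{B\in\mathcal B}\tfrac12\Big[\operatorname{tr}(HB\Sigma B^\top)+M\max_{\zeta\in T,\,|\zeta|\le1}\zeta^\top Q_B\zeta\Big]\le\mathcal E .
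$$

As $M\to\infty$, the minimizers on the right stay bounded, and their limit points lie in $\mathcal F$. Hence $\sup_\Omega\mathcal D(\Omega)=\mathcal E$, and (12) gives $e\ge\mathcal E$. ∎

### A.3 Proof of Theorem 2

#### Proof of Statement (i)

Jensen's inequality at $P_0$ gives $e_n\ge0$, which settles the case $H=0$. Let $H$ be positive definite. Pass to a subsequence along which $e_n(\delta_n)\to e<\infty$. We construct a rule for the limit game that satisfies (2) and achieves at most $e$. The statement then follows from Theorem 1.

**Step 1.** For $\zeta\in T$, choose $z_n=(\gamma_0+t_n,u_{1n},\dots,u_{rn})\in\mathcal Z$ with $\sqrt n(z_n-z_0)\to\zeta$. On $\sqrt n(\mathcal A-a_0)$, define

$$
f_n(x)=n\Big[\sum_i\lambda_iL(a_0+x/\sqrt n,\gamma_0+t_n,u_{in})-V_\infty\Big].
$$

The sum equals $\mathcal L(a_0+x/\sqrt n,z_n)$, and $\mathcal L$ is stationary at $(a_0,z_0)$. Hence $f_n\to\frac12Q(\cdot,\zeta)$ uniformly on compact sets, and $\nabla f_n(0)$ is bounded.

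The function $\mathcal L(\cdot,z_n)$ is convex on the bounded set $\mathcal A$. For large $n$, it is also uniformly strongly convex on a fixed ball around $a_0$. It therefore exceeds its tangent plane at $a_0$ by a fixed multiple of $|a-a_0|^2$ on all of $\mathcal A$. Consequently, there are constants $\kappa,M>0$ with

$$f_n(x)\ge\kappa|x|^2-M. \tag{13}$$

Let $X_n=\sqrt n(\delta_n-a_0)$. Averaging the risks at the $r$ states gives $\mathbb E_{P_{t_n}}f_n(X_n)\le e+o(1)$. Taking $z_n=z_0$ and using (13), we see that $\mathbb E_{P_0}|X_n|^2$ is bounded. Along a further subsequence, $(X_n,\Delta_n)$ converges in distribution under $P_0$ to some $(X,\Delta)$ with $\Delta\sim\mathcal N(0,\Sigma)$.

**Step 2.** Let $\sqrt n\,t_n\to h$ for any $h\in\mathbb R^d$, and let $\Lambda_n=dP_{t_n}^n/dP_0^n$. Definition 1 implies differentiability in quadratic mean. By local asymptotic normality (van der Vaart, 1998, Theorem 7.2), $(X_n,\Lambda_n)$ converges in distribution under $P_0$ to $(X,\Lambda)$, where

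$$\Lambda=\exp\big(h^\top\Sigma^{-1}\Delta-\tfrac12h^\top\Sigma^{-1}h\big).$$

Define $\mathbb E_h[\,\cdot\,]=\mathbb E[\,\cdot\,\Lambda]$. Under this law, $\Delta\sim\mathcal N(h,\Sigma)$, and the conditional law of $X$ given $\Delta$ does not depend on $h$. So $X$ is a randomized rule. Fatou's lemma and (13) give $\frac12\mathbb E_hQ(X,\zeta)\le e$ for all $\zeta\in T$.

**Step 3.** By Definition 1,

$$\mathbb E_{P_0}\Lambda_n^2=\big(1+h^\top\Sigma^{-1}h/n+o(1/n)\big)^n\to\mathbb E\Lambda^2.$$

So $\Lambda_n^2$ is uniformly integrable. By the Cauchy–Schwarz inequality, so is $X_n\Lambda_n$. Thus $\mathbb E_{P_{t_n}}X_n\to\mathbb E_hX$ for every $h$.

For $(h,w)\in T_i$, take $\theta^{(n)}=(\gamma_0+t_n,u_n)$ from Lemma 1(ii). Jensen's inequality gives

$$L\big(a_0+\mathbb E_{P_{t_n}}X_n/\sqrt n,\ \theta^{(n)}\big)\le V_\infty+O(1/n).$$

Subtract $V_\infty=L(a_0,\theta_i)$, multiply by $\sqrt n$, and take limits. This yields (2).

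#### Proof of Statement (ii)

Fix $\varepsilon\in(0,1)$.

**Step 1: Local rules.** We claim that each $(\gamma_0,\Sigma)\in\mathcal K$ has a radius $\varrho>0$, a constant $M$, and rules $\delta_n$ with the following property. For all large $n$, all $P$ with $|\gamma(P)-\gamma_0|<3\varrho$, and all $u\in\mathcal I(\gamma(P))$,

$$
n[R(\delta_n,P,u)-V_\infty]\le
\begin{cases}
\overline{\mathcal E}+\varepsilon&\text{if }|\Sigma(P)-\Sigma|<3\varrho,\\
M&\text{otherwise.}
\end{cases} \tag{14}
$$

If $\gamma_0$ is not least favorable, use its oracle action as a constant rule. By compactness, its loss is below $V_\infty$ for all nearby $\gamma$.

If $\gamma_0$ is least favorable, take $\alpha$ from Lemma 4 such that $B=D\alpha(\gamma_0)$ satisfies $\frac12\operatorname{tr}(HB\Sigma B^\top)\le\overline{\mathcal E}+\varepsilon/2$. Use a cutoff function to extend $\alpha$ smoothly to $\mathbb R^d$, so that it stays close to $a_0$ and is constant outside a compact set. Let $\delta_n=\alpha(\hat\gamma_n)+\beta/n$.

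For $\theta$ near some $\theta_i$, the function $\gamma'\mapsto L(\alpha(\gamma'),\theta)$ has uniformly bounded derivatives up to order three. Its second-order Taylor remainder at $\gamma$ is thus at most a constant times $\min\{|\gamma'-\gamma|^2,|\gamma'-\gamma|^3\}$. Assumption 2 then gives, uniformly,

$$R(\delta_n,P,u)=L(\alpha(\gamma),\theta)+\Xi(\theta,\Sigma(P))/n+o(1/n),$$

where

$$\Xi(\theta,\Sigma')=\nabla_aL(\alpha(\gamma),\theta)^\top\beta+\tfrac12\operatorname{tr}\Big(\Sigma'\,\nabla^2_{\gamma'\gamma'}L(\alpha(\gamma'),\theta)\big|_{\gamma'=\gamma}\Big).$$

Since $\sum_i\lambda_ig_i=0$, the terms involving $\beta$ and the second derivatives of $\alpha$ cancel on average:

$$\sum_i\lambda_i\,\Xi(\theta_i,\Sigma)=\tfrac12\operatorname{tr}(HB\Sigma B^\top).$$

By affine independence, we can choose $\beta$ so that all $r$ numbers $\Xi(\theta_i,\Sigma)$ equal this average. The function $\Xi$ is continuous, and $\Sigma(P)$ is bounded. Together with (6), this proves (14) for states in a small neighborhood $U$ of the $\theta_i$.

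For states outside $U$, reduce $\varrho$ and use Lemma 1(iv) and the uniform consistency of $\hat\gamma_n$. The risk at those states is eventually below $V_\infty$.

**Step 2: Selecting a local rule.** Give each pair in $\mathcal K$ the neighborhood formed by the product of the two open balls of radius $\varrho$ around its components. Finitely many of these neighborhoods cover $\mathcal K$. Let $\varrho_0$ be their smallest radius.

Compute $(\hat\gamma_m,\hat\Sigma_m)$ from the first $m=\lfloor\varepsilon n\rfloor$ observations. Select the first neighborhood whose center is within $2\varrho$ of the estimates in both components. If there is none, select the first whose center is within $2\varrho$ in the $\gamma$ component. If there is still none, select arbitrarily. Apply the selected rule to the remaining $n-m$ observations.

By uniform integrability, $|\hat\gamma_m-\gamma(P)|\ge\varrho_0$ has probability $o(1/n)$, uniformly in $P$. Loss is bounded, so this event is negligible. Outside it, (14) applies, and its first case holds with probability tending to one uniformly. Therefore

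$$\limsup_n\ n(V_n-V_\infty)\le(\overline{\mathcal E}+\varepsilon)/(1-\varepsilon).$$

Letting $\varepsilon\downarrow0$ proves (ii). Statement (iii) follows from (i) and (ii). ∎

### A.4 Proof of Theorem 3

**Step 1: $\mathcal D$ attains its supremum.** Suppose first that $r=q+1$. For $\zeta\in T$ and $B\in\mathcal B$, both $\pm(h,w_i)$ lie in $T_i$, so $g_i^\top Bh=-\ell_i^\top(h,w_i)$. The $g_i$ span $\mathbb R^q$, so $Q_B$ is the same for all $B\in\mathcal B$. Since $\mathcal F$ is nonempty, $\mathcal F=\mathcal B$ and $\mathcal D(0)=\mathcal E$.

Suppose instead that (4) holds. Add $\kappa|\gamma-\gamma_0|^2$ to the loss. Then $\gamma_0$ remains a local maximizer of the oracle's value. Conditions (R1)–(R4) and the sets $\mathcal B$ and $T$ are unchanged, while $Q$ increases by $2\kappa|h|^2$.

Lemma 4 thus gives $B\in\mathcal B$ with $Q(Bh,\zeta)\le-2\kappa|h|^2$ on $T$ in the original problem. Together with (R4), this makes $Q_B$ negative definite. Hence $\mathcal D(\Omega)\to-\infty$ as $\operatorname{tr}\Omega\to\infty$. Being upper semicontinuous, $\mathcal D$ has a maximizer.

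**Step 2.** Let $\Omega^*$ be a maximizer. By the proof of Theorem 2(i), every subsequence of $(X_n,\Delta_n)$ has a further subsequence whose limit satisfies (2) and achieves at most $\mathcal E$. Hence (12) holds with equality at $\Omega^*$.

It follows that $\tilde X=0$ almost surely and that $\bar B$ minimizes the strictly convex objective defining $\mathcal D(\Omega^*)$. That objective is at most $\mathcal E$ at $B^*$, so $\bar B=B^*$. The laws indexed by $h$ are mutually absolutely continuous. Thus $X=B^*\Delta$ almost surely under $h=0$, which proves the theorem. ∎

### A.5 Proof of Theorem 4

We drop the superscript $\omega$.

**Step 1: Uniqueness and (4).** Fix all coefficients except those of the linear term $\mu^\top\gamma$ in $\pi_0$. Let $v_0$ be the oracle's value without this term. The function

$$\varphi(\mu)=\max_{\gamma\in\Gamma}[v_0(\gamma)+\mu^\top\gamma]$$

is convex and Lipschitz. By Alexandrov's theorem, it has a second-order expansion at almost every $\mu$. At such a point there is $M>0$ with

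$$\varphi(\mu+\xi)\le\varphi(\mu)+\gamma_0^\top\xi+M|\xi|^2\quad\text{for all }\xi,\qquad\gamma_0:=\nabla\varphi(\mu).$$

Taking $\xi=(\gamma-\gamma_0)/(2M)$ gives $v(\gamma)\le V_\infty-|\gamma-\gamma_0|^2/(4M)$ on $\Gamma$. This proves uniqueness and (4). Fubini's theorem extends the conclusion to almost every $\omega$.

**Step 2: Nature's states.** Suppose that $a_0$ is interior. By Danskin's theorem, zero is in the convex hull of the gradients $\nabla_aL(a_0,\gamma_0,u)$ at the maximizers $u$. A representation with the fewest points has $r\le q+1$ distinct states, affinely independent gradients, and positive weights. Also, $H$ is positive definite. This gives (R1), once Step 5 rules out further maximizers.

There are finitely many possibilities for $r$ and the sets of binding constraints, so we fix one. Polynomials of degree $3q+5$ can interpolate arbitrary values and first and second derivatives at $q+2$ distinct points. In particular, $(z,\omega)\mapsto\mathbf c(z)$ is a submersion wherever the $u_i$ are distinct. By the parametric form of Sard's theorem, for almost every $\omega$ the Jacobian $C$ has full row rank at all such zeros of $\mathbf c$. This gives (R2).

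The function $z\mapsto\min_a\sum_i\lambda_iL(a,\gamma,u_i)$ is smooth near $z_0$. It is at most $V_\infty$ at feasible $z$ and equals $V_\infty$ at $z_0$. The Kuhn–Tucker theorem therefore gives unique multipliers $\eta\ge0$ with $\nabla_z\mathcal L(a_0,z_0)=0$.

**Step 3: Counting dimensions.** Consider configurations $\xi=(a,\lambda,z)$ with $a$ interior, $\lambda$ in the open simplex, and distinct $u_i$. Let $\mathcal J(\xi,\omega)$ record $\lambda$ and the following quantities at each state:

- the gradient $\nabla_aL$;
- the values of $L$ and of every $c_j$, with their first and second derivatives in $\theta$.

By interpolation, $\mathcal J$ is a submersion. If a semialgebraic set has codimension greater than $\dim\xi$, its preimage is a finite union of manifolds of dimension less than $\dim\omega$. For almost every $\omega$, therefore, no configuration maps into that set.

Let $m$ be the number of components of $\mathbf c$. Our configuration maps into the set $\mathcal S$ on which $C$ has rank $m$ and the following equations hold:

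- $\mathbf c=0$, giving $m$ equations;
- the $r$ losses are equal, giving $r-1$ equations;
- $\sum_i\lambda_ig_i=0$, giving $q$ equations;
- $\sum_i\lambda_i\nabla_zL(a,\gamma,u_i)$ lies in the row space of $C$, giving $\dim z-m$ equations.

Given $\lambda$ and $C$, these are independent linear equations in the remaining coordinates. So $\mathcal S$ is a semialgebraic manifold of codimension $q+r-1+\dim z=\dim\xi$. Any semialgebraic subset with empty interior in $\mathcal S$ has greater codimension and is avoided for almost every $\omega$.

**Step 4: (R3) and (R4).** Each of the following events defines such a subset.

- *Some multiplier is zero.* Given $\lambda$ and $C$, the multiplier vector is a surjective linear function of the gradients of $L$.
- *Some $D_uc^i$ has less than maximal rank.* Its entries vary freely in an open set.
- *The form in (R4) is singular on a nontrivial null space.* The matrix $\nabla^2_{uu}L$ varies freely.

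Excluding the first event gives (R3). After excluding the second, a nontrivial null space implies that $D_uc^i$ has full row rank. Then $u_i^0$ locally maximizes $L(a_0,\gamma_0,\cdot)$ on the manifold $\{c^i(\gamma_0,\cdot)=0\}$, so the form in (R4) is negative semidefinite. Excluding the third event makes it negative definite.

**Step 5: No further maximizer.** Suppose there is another maximizer, with $m'$ binding constraints. Adding it to the configuration adds $d_u$ dimensions. Its constraints and the tie in losses add $m'+1$ equations.

In addition, the $u$-gradients of $L$ and of these constraints must be linearly dependent, since otherwise the loss could be increased. Dependence of $m'+1$ vectors in $\mathbb R^{d_u}$ has codimension $\max\{d_u-m',0\}$. The added codimension is thus at least $d_u+1$. The argument of Step 3, applied to $r+1\le q+2$ points, excludes this case for almost every $\omega$. ∎
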